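\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\R{\mathbf{R}}
\def\Var{\mathrm{Var}}
\def\d{\mathrm{d}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}

\begin{document}

\title{Particle Filters for Partially Observed Diffusions at Polylogarithmic Cost per Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random weight particle filter of Fearnhead, Papaspiliopoulos and Roberts (2008) estimates the filtering distributions of a diffusion with errors of order $N^{-1/2}$. It simulates $N$ new particles per observation, so that $n$ observations cost $nN$. We show that one set of $O(N)$ particles can serve all the observations. For a diffusion observed with error at equally spaced times we construct a filter of total cost $O(N)+n(\log N)^{O(1)}$, and prove a central limit theorem at rate $N^{-1/2}$. Under a moment condition on the data the error bounds are uniform in time. The drift need only be continuously differentiable, and the sensor function only measurable. The total cost is optimal apart from the logarithmic factor. A slightly weaker error bound is obtained for Cox process data.
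\end{abstract}

\section{Introduction}

Filters for diffusion processes are typically run on long records, in which one model generates a large number of observations. This paper is concerned with the cost of computing all the filtering distributions of such a record to a given accuracy.

Fearnhead, Papaspiliopoulos and Roberts (2008), henceforth FPR, removed the time-discretisation error from particle filtering for diffusions with gradient drift. Their Random Weight Particle Filter (RWPF) uses unbiased estimates of the intractable importance weights. Their central limit theorem (CLT, Theorem 3 of FPR) gives errors of order $N^{-1/2}$ with $N$ particles. Hence filtering $n$ observations to accuracy $\epsilon$ costs order $n\epsilon^{-2}$, provided the asymptotic variances remain bounded.

Later work has widened the class of models and improved the dependence on $\epsilon$. Multilevel and debiased filters handle general diffusions (Jasra et al., 2017, 2022). The exact sampler of Blanchet, Jin and Liu (2026) allows a bootstrap filter to be run at cost $O(N)$ per step for uniformly elliptic diffusions with bounded $C^1$ coefficients. Stability in time on non-compact spaces is studied by Douc, Moulines and Olsson (2014) and by Del Moral and Gerber (2026); the latter obtain cost $n\epsilon^{-3}$, up to logarithms, for an Euler-based filter. Smoothness permits faster rates. Sequential quasi-Monte Carlo (Gerber and Chopin, 2015) has a version with error $N^{-1/2-2/(d(d+4))}$ for tractable Lipschitz models in dimension $d\ge2$ (Li et al., 2022), and Kwas (2004) obtains higher rates for a single Feynman--Kac integral. In all of these filtering bounds a power of $1/\epsilon$ is paid at every observation.

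A different tradition does part of the work before the data arrive. The closest methods to ours are the spectral filter of Lototsky and Rozovskii (1998), whose accuracy is tied to the smoothness of the model, and the quantisation filter of Pag\`es and Pham (2005). The latter tabulates a chain with $m$ states and has error of order $m^{-1/d}$, so its cost per observation is again a power of $1/\epsilon$.

We show that the product $n\epsilon^{-2}$ can be replaced by the sum
\begin{equation}\label{eq:headline}
O(\epsilon^{-2})+n\,\{\log(1/\epsilon)\}^{O(1)},
\end{equation}
with no more smoothness of the drift than FPR assume. Equivalently, for a total cost $K\ge n(\log K)^{O(1)}$ the error is of order $K^{-1/2}$ instead of $(K/n)^{-1/2}$. We prove a CLT at this rate, and we show that every method needs order $\epsilon^{-2}+n$ operations on our class of models. To our knowledge no earlier filter has been shown to have polylogarithmic cost per observation for drifts of finite smoothness.

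The idea is as follows. Over a short time $h$, a diffusion has a fixed probability of forgetting its position within a cell of side $h^{1/2}$. If there are $L$ such trials between two observations, one of them succeeds except with probability $e^{-cL}$. The first successful trial and its cell then carry all the information that the past holds about the future. Up to a negligible error, the model is therefore a hidden Markov model with polylogarithmically many states. We estimate its matrices once, from $O(N)$ particles. We call the resulting method the Regenerative Particle Filter (RPF).

The tools have earlier sources. Splitting is due to Nummelin (1978) and Athreya and Ney (1978), and we identify regenerations retrospectively as in Mykland, Tierney and Yu (1995). Kendall and Montana (2002) use small sets to find latent discrete structure in Markov chains. The approximately low rank of diffusion transition operators is exploited statistically by L\"offler and Picard (2021). Our compression of sums over particles follows the principle of the fast Gauss transform (Greengard and Strain, 1991). Our proof of forgetting uses the two-copy argument of Kleptsyna and Veretennikov (2008) and Douc et al.\ (2009).

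The gain requires structure which FPR do not need for a CLT at a fixed time. We assume polynomial growth, a noise law which is analytic in its parameter, and conditions which make the filter stable. Noise-free observation of some components, regime (B) of FPR, is not covered.

Section \ref{sec:model} gives the assumptions. Section \ref{sec:rpf} describes the RPF and states the CLT and the lower bound. Section \ref{sec:ex} extends the method to the two examples of FPR, and Section \ref{sec:disc} discusses its limitations. All proofs are in the appendices.

\section{Signal, observations and assumptions}\label{sec:model}

The signal is the $d$-dimensional diffusion $\d X_s=\alpha(X_s)\,\d s+\d B_s$. We keep the three conditions of FPR: $\alpha$ is continuously differentiable, $\alpha=\nabla A$, and $\phi:=(|\alpha|^2+\nabla^2A)/2-l\ge0$ for a constant $l$. The transition density is $e^{A(z)-A(x)-lt}P_t(x,z)$, where
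\[
P_t(x,z)=\cN_t(z-x)\,\E\Big[\exp\Big\{-\int_0^t\phi(W_s)\,\d s\Big\}\Big].
\]
Here $\cN_t$ is the $\mathrm N(0,tI_d)$ density and $W$ is a Brownian bridge from $x$ to $z$. Thus $P_t$ is the kernel of Brownian motion killed at rate $\phi$. It is symmetric, and continuous in $(t,x,z)$ for $t>0$.

The observation $y_i$ is made at time $i=1,2,\ldots$ and has likelihood $f_i(x)=f(y_i\mid x)$. We may multiply $f$ by any positive function of $y$. Put $\phi_-(x)=\inf_{|u-x|\le1}\phi(u)$. We assume that there are constants $p\ge2$, $\kappa\in(0,1]$ and $\tau,c_0,C_0>0$, and a ball $D$, with the following properties.
\begin{itemize}
\item[(S)] $A$ is bounded above and $\phi(x)\le C_0(1+|x|)^p$. The prior for $X_0$ is proportional to $e^{A}\mu$, where $\mu$ is a probability measure which can be sampled, has a finite $p$th moment, and has $\mu(D)>0$.
\item[(O1)] $f(y\mid x)=g(y,H(x))$, where the sensor $H:\R^d\to\R^{d'}$ is measurable and $|H(x)|\le C_0(1+|x|)^p$. For each $y$, $g(y,\cdot)$ extends holomorphically to $\{u:\max_k|\mathrm{Im}\,u_k|<2\tau\}$, with modulus at most 1.
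\item[(O2)] There is a finite function $\lambda(y)\ge1$ such that $f(y\mid x)\ge e^{-\lambda(y)}$ for $x\in D$, and
\[
f(y\mid x)\le\exp\{\lambda(y)+\phi_-(x)-c_0|x|^{2\kappa}\}\quad\text{for all }x.
\]
\end{itemize}
Condition (O2) says that a remote state is ruled out either by the dynamics or by the observation.

\medskip\noindent{\bf Example 1: Gaussian errors.} Let $y_i\sim\mathrm N(H(X_i),\sigma^2I_{d'})$, with $H$ measurable and of polynomial growth. Then (O1) holds, and (O2) holds with $\lambda(y)=C(1+|y|^2)$ whenever $\phi_-+|H|^2$ grows at least like a positive power of $|x|$. This includes $H(x)=x$ with any drift satisfying (S). It also includes every such $H$, for instance a projection or a step function, if the signal is an ergodic Ornstein--Uhlenbeck process or has $A(x)=-(|x|^2-1)^2$.

\medskip\noindent{\bf Example 2: Counts.} For the last two signals, let $y_i$ be Poisson with mean $e^{H(X_i)}$. We can take $\tau=1/2$, $g(y,u)=(\cos1)^y\exp(yu-e^u)/y!$ and $\lambda(y)=C(1+y^2)$.

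\medskip
Fix a measurable test function with $|\varphi(x)|\le C_0(1+|x|)^p$. Write $Q_j(x,z)=P_1(x,z)f_j(z)$ and $Q_{j,k}=Q_{j+1}\cdots Q_k$, with $Q_{k,k}$ the identity. The factors $e^{A}$ telescope, so the filtering expectation is
\begin{equation}\label{eq:filter}
\pi_i(\varphi)=\E[\varphi(X_i)\mid y_{1:i}]=\frac{\mu Q_{0,i}(e^A\varphi)}{\mu Q_{0,i}(e^A)} .
\end{equation}

The data are treated as fixed, and need not come from the model. Put $\lambda_j=\lambda(y_j)$. We call time $i$ {\em $b$-regular} if
\begin{equation}\label{eq:reg}
\sum_{j=i-k+1}^{i}\lambda_j^{3p/\kappa}\le bk\qquad\text{for }k=1,\ldots,i.
\end{equation}
If the $\lambda_j$ are bounded, all times are regular for a suitable $b$. In general, working backwards from $n$, we can cover the irregular times by disjoint intervals on which (\ref{eq:reg}) fails. So there are at most $b^{-1}\sum_{j\le n}\lambda_j^{3p/\kappa}$ of them. For random data with $\sup_j\E\lambda_j^{3p/\kappa}<\infty$, the expected proportion of irregular times is therefore $O(1/b)$, whatever the length of the record.

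We work in real arithmetic. One unit of cost is charged for an elementary operation, an array access, a standard random variable, a draw from $\mu$, or an evaluation of a model function. In line with the way FPR count bridge simulations, we also charge one unit for a layer, or a point, of the layered Brownian bridge of Beskos, Papaspiliopoulos and Roberts (2008). Layers are unnecessary if $\phi$ is bounded.

Below, $c$ and $C$ are positive constants which may change from line to line. They, and the $o(1)$ terms in exponents of $N$, depend only on the model and on $b$, and never on $i$, $n$ or the data. The norm of a measure is its total variation. The norm of a kernel or matrix is the supremum of the norms of its rows.

\section{Regenerative particle filter}\label{sec:rpf}

Given $N$, set
\[
L=\lceil\log^2N\rceil,\qquad R=L^{1/\kappa},\qquad U=R^{p+3},\qquad h=1/U .
\]
Then $h\le L^{-5}$. We take $N$ large enough that $\phi\le U$ on $\{|x|\le2R\}$.

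\subsection{A finite-state representation via regeneration}\label{sec:regen}

Partition $\R^d$ into cubic cells of side $h^{1/2}$. Let $I(x)$ be the cell containing $x$, let $x_I$ be the centre of the cell $I$, and let $u_I$ be the uniform law on $I$. Put $\Pi(x,\cdot)=u_{I(x)}$. Let $P^U_t$ be the kernel of Brownian motion killed at rate $\min(\phi,U)$. Since $P^U_h(x,z)\ge e^{-1}\cN_h(z-x)$,
\begin{equation}\label{eq:split}
P^U_h=\beta\Pi+\cE,\qquad \beta=e^{-1}(2\pi e)^{-d/2},
\end{equation}
where the kernel $\cE$ is non-negative and symmetric, and $\|\cE\|\le1-\beta$.

The state space $\cS$ consists of an initial state $0$ and the pairs $(m,I)$, where $1\le m\le L$ and $I$ meets $\{|x|\le2R\}$. Thus $|\cS|\le L^C$. For $Lh<t\le1$ define sub-probability kernels by
\begin{align*}
G(x,(m,I))&=\beta\,\cE^{m-1}(x,I), & G(x,0)&=0,\\
\Lambda_t((m,I),\cdot)&=u_IP_{t-mh}, & \Lambda_t(0,\cdot)&=\mu P_t .
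\end{align*}

\begin{lemma}\label{lem:factor}
If $|x|\le R$ and $Lh<t\le1$, then $\|P_t(x,\cdot)-G\Lambda_t(x,\cdot)\|\le Ce^{-cL}$.
\end{lemma}

Both kernels can be simulated exactly. To draw from $P_t(x,\cdot)$, propose $z\sim\mathrm N(x,tI_d)$. Use the layered bridge to find a bound $U_W$ for $C_0(1+|W_s|)^p$ on $[0,t]$. Let the particle survive with probability $\prod_j\{1-\phi(W_{t_j})/U_W\}$, where the $t_j$ form a Poisson process of rate $U_W$ on $[0,t]$. This probability is the estimator GPE-1 of FPR with lower bound zero. The layer has Gaussian tails, so the expected cost is at most $C(1+|x|)^p$.

To draw from $G(x,\cdot)$, run Brownian motion in steps of length $h$, killing it at rate $\min(\phi,U)$ by thinning a Poisson process of rate $U$. If a step from $x'$ to $z$ contains no Poisson point and $z\in I(x')$, declare a regeneration with probability $\exp\{|z-x'|^2/(2h)-d/2\}$. Regenerating steps then have kernel $\beta\Pi$, and the other surviving steps have kernel $\cE$. If the first regeneration occurs at step $m$ in cell $I$, and $(m,I)\in\cS$, return $(m,I)$. Otherwise return no state. On average at most $1/\beta$ steps are needed.

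\subsection{Simulation and tabulation of the particles}

Let $q$ be the probability density proportional to $(1+|x|)^{-d-p-1}$, and put
\[
\omega(0)=1,\qquad \omega(m,I)=\beta(1-\beta)^{m-1}h^{d/2}q(x_I),\qquad
N_s=\Big\lceil N\omega(s)+\frac{N}{U|\cS|}\Big\rceil .
\]
We launch $N_s$ particles from state $s$, which makes $O(N)$ in all. The next lemma lets us summarise them before any data are seen.

\begin{lemma}\label{lem:table}
There are a set $\cV\subset\R^{d'}$ with $|\cV|\le L^C$, and functions $\ell_v$, $v\in\cV$, with $|\ell_v|\le C$, such that
\[
\Big|f(y\mid x)-\sum_{v\in\cV}g(y,v)\,\ell_v(H(x))\Big|\le N^{-2}L^C\qquad\text{for all $y$ and }|x|\le R .
\]
For these functions, step PF1 below takes $O(N)$ operations.
\end{lemma}

\noindent{\bf Regenerative Particle Filter (RPF)}
\begin{itemize}
\item[PF0] For each $s\in\cS$, independently $N_s$ times, draw $Z$ from $\Lambda_1(s,\cdot)$. Discard the particle if it is killed or if $|Z|>R$. Otherwise retain it and draw $S'$ from $G(Z,\cdot)$.
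\item[PF1] Summing over the retained particles launched from $s$, compute
\[
T_v(s,s')=\frac1{N_s}\sum\ell_v(H(Z))1\{S'=s'\},\qquad
T^\varphi_v(s)=\frac1{N_s}\sum\ell_v(H(Z))e^{A(Z)}\varphi(Z),
\]
and likewise $T^1_v$ for the constant function 1.
\end{itemize}
Then, for $i=1,2,\ldots$:
\begin{itemize}
\item[PF2] Form the matrix $\hat M_i=\sum_vg(y_i,v)T_v$ and the column vectors $\hat M^\varphi_i=\sum_vg(y_i,v)T^\varphi_v$ and $\hat M^1_i=\sum_vg(y_i,v)T^1_v$.
\item[PF3] With $i_0=\max(0,i-L)$, return
\[
\hat\pi_i(\varphi)=\frac{(\hat M_{i_0+1}\cdots\hat M_{i-1}\hat M_i^\varphi)(0)}{(\hat M_{i_0+1}\cdots\hat M_{i-1}\hat M_i^1)(0)} .
\]
Return 0 instead if the denominator vanishes or the ratio exceeds $L$ in modulus.
\end{itemize}
Steps PF2 and PF3 involve no simulation and use $L^C$ memory.

\subsection{Theoretical properties}

To state the limiting variance, let $\eta_j$ be $\mu Q_{0,j}$ normalised to have mass 1. For $j\ge1$ we identify it with its density. For $1\le j\le i$ put
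\[
\xi_j=\frac{f_j\,Q_{j,i}\{e^A(\varphi-\pi_i(\varphi))\}}{\eta_{j-1}Q_{j-1,i}(e^A)} .
\]
Let $\Var_x$ and $\Var_\mu$ denote variances when $Z$ is drawn from $P_1(x,\cdot)$ and $\mu P_1$ respectively, a function of a killed particle being zero. Define
\begin{equation}\label{eq:V}
V_i(\varphi)=\Var_\mu\{\xi_1(Z)\}+\int\Var_x\Big\{\sum_{j=2}^i\eta_{j-1}(x)\xi_j(Z)\Big\}\frac{\d x}{q(x)} .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (S), (O1) and (O2), and fix $b$. There is an $N_0$, depending only on the model and $b$, such that the following hold for $N\ge N_0$.
\begin{itemize}
\item[(a)] The expected cost of computing $\hat\pi_1(\varphi),\ldots,\hat\pi_n(\varphi)$, including PF0 and PF1, is at most $CN+n(\log N)^C$.
\item[(b)] At every $b$-regular time,
\[
\E\{\hat\pi_i(\varphi)-\pi_i(\varphi)\}^2\le C/N,\qquad |\E\hat\pi_i(\varphi)-\pi_i(\varphi)|\le N^{-1+o(1)} .
\]
Moreover there is a $V_{i,N}\le C$ such that, for $\mathcal Z\sim\mathrm N(0,V_{i,N})$ and every $C^3$ function $\Phi$ with $|\Phi'|,|\Phi'''|\le1$,
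\[
\big|\E\,\Phi\big(N^{1/2}\{\hat\pi_i(\varphi)-\pi_i(\varphi)\}\big)-\E\,\Phi(\mathcal Z)\big|\le N^{-1/2+o(1)} .
\]
\item[(c)] For any fixed $i$ and $y_{1:i}$, as $N\to\infty$, we have $V_{i,N}\to V_i(\varphi)$ and
\[
N^{1/2}\{\hat\pi_i(\varphi)-\pi_i(\varphi)\}\to\mathrm N(0,V_i(\varphi))\quad\text{in distribution.}
\]
\item[(d)] With probability at least $1-N^{-10}$, the bound $|\hat\pi_i(\varphi)-\pi_i(\varphi)|\le N^{-1/2}(\log N)^C$ holds simultaneously for all infinite records and all their $b$-regular times.
\end{itemize}
\end{theorem}

Part (c) is the analogue of the CLT of FPR, and parts (a) and (b) give (\ref{eq:headline}). The sum over $j$ lies inside the variance in (\ref{eq:V}) because the same particles are used at every step. Forgetting makes its terms decay geometrically in $i-j$, so this reuse affects only the constant.

We can also give the RPF the same order of simulation effort per observation as the RWPF. Repeat PF0 and PF1 at each time $2^k$ with $N2^k$ in place of $N$, and recompute the matrices in the current window. Summing the costs in Theorem \ref{thm:main} gives the following.

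\begin{corollary}
For $N\ge N_0$, the expected cost of this filter up to time $n$ is at most $n\{CN+(\log Nn)^C\}$. Its mean square error at a $b$-regular time $i$ is at most $C/(Ni)$.
\end{corollary}

Thus the error tends to zero along the regular times even when $N$ is fixed.

Any filter needs $n$ operations to return $n$ estimates. The next result shows that the other term in (\ref{eq:headline}) is also necessary. Consider Example 1 with $\alpha=0$, $X_0=0$, $d'=d$, $\sigma=1$ and all $y_i=0$, and let $\varphi$ be the indicator of $[0,1]^d$. Let $\mathcal H$ be the class of measurable sensors with $|H|\le1$ on $[0,1]^d$ and $H(x)=x$ elsewhere. These models satisfy our assumptions with common constants, and all times are regular for a common $b$.

\begin{theorem}\label{thm:lower}
Suppose a randomised algorithm accesses $H$ by point evaluations, and makes on average at most $K\ge1$ of them for each $H\in\mathcal H$. Then for some $H\in\mathcal H$ its estimate of $\pi_1(\varphi)$ has mean square error at least $c/K$.
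\end{theorem}

Hence the optimal cost is exactly of order $\epsilon^{-2}$ for records of every length up to $\epsilon^{-2}/\{\log(1/\epsilon)\}^{C}$.

\section{The sine diffusion and the Cox process}\label{sec:ex}

Each of the two examples of FPR needs a modification of the RPF. We continue to assume (S).

\subsection{The sine diffusion}

Let $d=1$, $\alpha(x)=\sin x$ and $y_i\sim\mathrm N(X_i,\sigma^2)$. Theorem \ref{thm:main} applies, but the signal wanders, so a typical long record has few regular times. We therefore work in a moving frame. Let $c_i$ be a multiple of $2\pi$ nearest to $y_i$, with $y_0=c_0=0$. In this case we write $\pi_i(\varphi)=\E[\varphi(X_i-c_i)\mid y_{1:i}]$; taking $\varphi(x)=x$ recovers the filtering mean. We define regular times by (\ref{eq:reg}) with $\kappa=1$ and $\lambda_j=1+(y_j-y_{j-1})^2$. Under the model, each moment of $\lambda_j$ is bounded in $j$.

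\subsection{The Cox process}

Let the data be the arrivals of a Poisson process of rate $\nu(X_s)$, where $\nu$ is measurable and $c_0\le\nu(x)\le C_0(1+|x|)^p$. Suppose that $\phi_-(x)\ge c_0|x|^{2\kappa}-C_0$. This covers an Ornstein--Uhlenbeck signal with $\nu(x)=a+a'|x|$, where $a,a'>0$. Let $\pi_i$ be the law of $X_i$ given the arrivals in $[0,i]$.

Suppose that $n_j$ arrivals cut $(j-1,j]$ into pieces, the shortest of length $\delta_j$. Here we call $i$ regular if (\ref{eq:reg}) holds with $\lambda_j=(1+n_j)^2$ and, in addition, $\delta_j\ge b^{-1}(i-j+1)^{-2}$ for all $j\le i$. If $\sup_s\E\nu(X_s)^2<\infty$, then under the model $\mathrm P(\delta_j<t)\le Ct$. The additional condition then fails with probability $O(1/b)$.

\begin{theorem}\label{thm:ex}
In each of these two settings there is a filter with initial expected cost $N(\log N)^C$, and cost $(\log N)^C$ for each integer time and each arrival, with the following property for large $N$. With probability at least $1-N^{-10}$,
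\[
|\hat\pi_i(\varphi)-\pi_i(\varphi)|\le N^{-1/2+o(1)}
\]
simultaneously for all records and all their $b$-regular times.
\end{theorem}

\section{Discussion}\label{sec:disc}

We have shown that the Monte Carlo effort needed to filter a diffusion can be spent once, however long the record. No Euler approximation is involved. The short steps only locate a regeneration, and the errors from truncation and interpolation are of smaller order than the sampling error.

The results are asymptotic, and we have not studied the RPF numerically. The exponent of $\log N$ grows linearly with $d+d'$, and $\beta$ is exponentially small in $d$. For a fixed number of observations the rate is that of the RWPF, as Theorem \ref{thm:lower} shows it must be. Each additional test function needs one pass through the particles. Since particles are reused, we do not obtain an unbiased estimator of the likelihood.

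For the models of Section \ref{sec:ex} we have not proved a CLT or removed the factor $N^{o(1)}$. Local minorisations like (\ref{eq:split}) also hold for elliptic diffusions without gradient structure, and it would be interesting to combine them with the sampler of Blanchet, Jin and Liu (2026).

\subsubsection*{Appendix A: Proofs of Lemmas \ref{lem:factor} and \ref{lem:table}}

{\em Lemma \ref{lem:factor}.} Splitting at the first regeneration, (\ref{eq:split}) gives
\[
P^U_t=\sum_{m=1}^L\beta\,\cE^{m-1}\Pi P^U_{t-mh}+\cE^LP^U_{t-Lh}.
\]
By the construction in Section \ref{sec:regen}, the terms correspond to disjoint events for one Brownian path and its auxiliary variables. The last term has norm at most $(1-\beta)^L$. Now replace $P^U_t$ and $P^U_{t-mh}$ by $P_t$ and $P_{t-mh}$, and delete the regenerations in cells which do not meet $\{|x|\le2R\}$. The sum becomes $G\Lambda_t$. Each of these changes removes only paths which leave $\{|x|\le2R\}$ by time 1. From $|x|\le R$ such paths have probability at most $Ce^{-cR^2}\le Ce^{-cL}$. \qed

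\medskip\noindent{\em Lemma \ref{lem:table}.} Cover $\{|u|\le C_0(1+R)^p\}$ by at most $L^C$ disjoint cubes of side $\tau$. By Cauchy's estimates on a polydisc of radius $\tau$, on each cube $g(y,\cdot)$ is within $C2^{-L}$ of a polynomial of degree less than $L$ in each coordinate. Interpolate on each cube at the tensor grid of $L$ Chebyshev zeros per coordinate, and let $\cV$ be the set of all nodes. The univariate Lagrange polynomials for these nodes are bounded by 2. So the interpolation error is at most $C(2L)^{d'}2^{-L}$.

Divide each cube into $\lceil N^{1/(2d')}\rceil^{d'}$ equal subcubes. On each subcube, let $\ell_v$ be the Taylor polynomial of total degree $4d'-1$, about the centre, of the Lagrange polynomial for $v$. Put $\ell_v=0$ outside the cube of $v$. By Markov's inequality for polynomials, the derivatives of order $4d'$ of a Lagrange polynomial are at most $CL^{8d'}$. The replacement therefore changes it by at most $N^{-2}L^C$. Since $|g|\le1$, this proves the approximation.

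To compute the tables, accumulate the weighted moments of $H(Z)$ of degree less than $4d'$, separately for each subcube and each $(s,s')$ (or each $s$, for $T^\varphi$ and $T^1$). This costs $O(1)$ per particle. The tables are linear combinations of these moments, and take a further $N^{1/2}L^C$ operations. \qed

\subsubsection*{Appendix B: Forgetting}

Jensen's inequality gives $P_1(x,z)\ge\exp\{-C(1+\rho^p)\}$ for $|x|,|z|\le\rho$. For $t\in[1/2,1]$, the semigroup property and symmetry give $P_t(x,z)\le CP_{1/4}1(z)$. By considering whether the path moves a distance 1 before time $s\le1/4$, we get $P_{1/4}1(z)\le e^{-s\phi_-(z)}+Ce^{-c/s}$. Taking $s=(1+\phi_-(z))^{-1/2}/4$ yields the first of the bounds
\begin{equation}\label{eq:tail}
P_t(x,z)\le Ce^{-c\phi_-(z)^{1/2}},\qquad P_t(x,z)f_j(z)\le Ce^{\lambda_j-c|z|^\kappa},\qquad t\in[1/2,1].
\end{equation}
For the second, use $f_j\le1$ if $\phi_-(z)\ge c_0|z|^{2\kappa}/2$, and (O2) otherwise.

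The rest of this appendix and Appendix C apply to any kernels $Q_j(x,z)=P^{(j)}(x,z)f_j(z)$, with non-negative factors, which satisfy
\begin{equation}\label{eq:K}
\begin{gathered}
P^{(j)}\le e^{C\lambda_j},\qquad P^{(j)}(x,z)\ge e^{-C(\lambda_j+\rho^p)}\ \text{ if }|x|,|z|\le\rho,\\
f_j\ge e^{-C\lambda_j}\ \text{ on }D,\qquad Q_j(x,z)\le e^{C\lambda_j-c|z|^\kappa}.
\end{gathered}
\end{equation}
We have just checked this for $P^{(j)}=P_1$. Fix a $b$-regular time $i$ and put $F(x)=(1+|x|)^p$. The symbol $\Gamma_j$ stands for $C\exp\{C(i-j)^{1/3}\}$, where again $C$ may change from line to line.

\begin{lemma}\label{lem:stab}
Let $0\le j<k\le i$, and let $\chi$ be a probability measure with $\chi(D)>0$.
\begin{itemize}
\item[(a)] For $F_0=1$ and for $F_0=F$, $\ \sup Q_{j,k}F_0\le\Gamma_j\inf_DQ_{j,k}F_0$.
\item[(b)] The normalised density $\eta$ of $\chi Q_{j,k}$ satisfies $\eta(z)\le\Gamma_ke^{-c|z|^\kappa}/\chi(D)$ and $\eta(D)\ge\chi(D)/\Gamma_k$.
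\item[(c)] There is a constant $\theta<1$ such that, if $|\psi|\le F$ and $\chi Q_{j,i}\psi=0$, then
\[
\sup|Q_{j,i}\psi|\le\Gamma_j\,\theta^{i-j}\,\chi(D)^{-1}\inf_DQ_{j,i}1 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{eq:K}) we can choose $a_l=e^{-C\lambda_l}$ so that $Q_l(x,D)$ and $\inf_{z\in D}Q_l(x,z)$ are both at least $a_l$ for $x\in D$, and both at least $a_le^{-C\rho^p}$ for $|x|\le\rho$. Next choose $\rho_l=C\lambda_l^{1/\kappa}$ so large that $D_l=\{|x|\le\rho_l\}$ contains $D$ and $\sup Q_l(F1_{D_l^c})\le a_l/2$. By (\ref{eq:reg}),
\begin{equation}\label{eq:lag}
\lambda_l+\rho_l^p\le C(i-l+1)^{1/3}.
\end{equation}
We write products of kernels as integrals over paths $(x_j,\ldots,x_k)$.

(a) Split $Q_{j,k}F_0(x)$ according to the first $l>j$ with $x_l\in D_l$, and put $J_l=\int_{D_l}f_lQ_{l,k}F_0$. The part belonging to $l$ is at most $e^{C\lambda_l}J_l\prod_{j<t<l}(a_t/2)$. For $x'\in D$, the paths which stay in $D$ until time $l-1$ and then move to $D_l$ show that
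\[
Q_{j,k}F_0(x')\ge e^{-C(\lambda_l+\rho_l^p)}J_l\prod_{j<t<l}a_t .
\]
Paths for which there is no such $l$ contribute at most $\prod_{j<t\le k}a_t\le Q_{j,k}F_0(x')$. Sum over $l$, using (\ref{eq:lag}).

(b) Split the density of $\chi Q_{j,k}$ at $z$ according to the last $l$ with $j<l<k$ and $x_l\in D_l$. The part belonging to $l$ is at most
\[
\chi Q_{j,l}(D_l)\,e^{C\lambda_k-c|z|^\kappa}\prod_{l<t<k}(a_t/2).
\]
The density at any $z'\in D$ is at least $\chi Q_{j,l}(D_l)e^{-C\rho_l^p}\prod_{l<t\le k}a_t$. Paths with no such $l$ contribute at most $e^{C\lambda_k-c|z|^\kappa}\prod_{j<t<k}a_t$, and the density at $z'$ is also at least $\chi(D)\prod_{j<t\le k}a_t$. Hence
\[
\frac{\eta(z)}{\inf_D\eta}\le e^{C\lambda_k-c|z|^\kappa}\Big\{\frac1{\chi(D)}+\sum_{j<l<k}2^{-(k-l-1)}e^{C\rho_l^p}\Big\}\le\frac{\Gamma_ke^{-c|z|^\kappa}}{\chi(D)},
\]
since $\rho_l^p\le C(i-k+1)^{1/3}+C(k-l)^{1/3}$. Both claims follow from $\int\eta=1$.

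(c) Put $k=i-j$ and $m=\inf_DQ_{j,i}1$. By (\ref{eq:reg}), $\sum_{j<l\le i}\lambda_l\le bk$, so $m\ge\prod_{j<l\le i}a_l\ge e^{-Ck}$. Part (b), for a point mass in $D$, gives $Q_{j,i}F\le CQ_{j,i}1$ on $D$. So $\sup Q_{j,i}F\le\Gamma_jm$ by (a). We claim that for all $x,x'$,
\begin{equation}\label{eq:two}
|Q_{j,i}\psi(x)\,Q_{j,i}1(x')-Q_{j,i}1(x)\,Q_{j,i}\psi(x')|\le\Gamma_j\theta^km^2 .
\end{equation}
Integrating over $x'$ with respect to $\chi$ then proves (c), because $\chi Q_{j,i}1\ge\chi(D)m$.

For $k<4$ the claim is immediate. For $k\ge4$, note that the difference in (\ref{eq:two}) is obtained by applying the kernels $Q_l\otimes Q_l$ to the antisymmetric function $\psi(z)-\psi(z')$. These kernels preserve antisymmetry. Let $D_*=\{|x|\le\rho_*\}$, with $\rho_*$ a constant to be chosen. Call a step $(x,x')\to(z,z')$ at time $l$ {\em good} if all four points lie in $D_*$ and $\lambda_l\le8b$. On good steps $\varepsilon\le P^{(l)}\le1/\varepsilon$ for some $\varepsilon=\varepsilon(\rho_*,b)\in(0,1)$.

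Subtract $\varepsilon^2f_l(z)f_l(z')$ from $Q_l\otimes Q_l$ on good steps. The subtracted kernel is symmetric in $(z,z')$, so the action on antisymmetric functions is unchanged. On good steps, what remains lies between $0$ and $(1-\varepsilon^4)Q_l\otimes Q_l$. Thus paths with at least $k/8$ good steps contribute at most $2(1-\varepsilon^4)^{k/8}(\sup Q_{j,i}F)^2$.

At most $k/8$ of the times have $\lambda_l>8b$. Every other path therefore has more than $3k/4$ steps with an endpoint outside $D_*^2$. It is then outside $D_*^2$ at no fewer than $(3k/4-1)/2\ge k/4$ of the times $j+1,\ldots,i$. By the last bound in (\ref{eq:K}), and a union bound over these sets of times, such paths contribute at most $\exp(Ck-ck\rho_*^\kappa)$. Here $C$ and $c$ do not depend on $\rho_*$. For a large enough $\rho_*$ this is at most $e^{-k}m^2$, which proves (\ref{eq:two}).
\end{proof}

\subsubsection*{Appendix C: Linearisation of the filter}

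We now restart the exact filter from $\mu$ at time $i_0$. For $i_0\le j\le i$ define
\[
\gamma_j=\mu Q_{i_0,j}1,\quad \eta_j=\frac{\mu Q_{i_0,j}}{\gamma_j},\quad
\bar\gamma=\mu Q_{i_0,i}(e^A),\quad \pi'=\frac{\mu Q_{i_0,i}(e^A\varphi)}{\bar\gamma}.
\]
When $i_0=0$ these are the $\eta_j$ of Section \ref{sec:rpf}. Put $\bar\varphi=\varphi-\pi'$ and $\psi=e^A\bar\varphi$, so that $\eta_jQ_{j,i}\psi=0$. Lemma \ref{lem:stab}(b) gives $|\pi'|\le C$, $|\psi|\le CF$, $c\gamma_i\le\bar\gamma\le C\gamma_i$ and $\eta_j(D)\ge1/\Gamma_j$. Since $\gamma_k/\gamma_j\ge\eta_j(D)\inf_DQ_{j,k}1$, the lemma also gives, for $i_0\le j<k\le i$,
\begin{equation}\label{eq:prod}
\frac{\gamma_j}{\gamma_{j+1}}\le\Gamma_j,\qquad
\|Q_{j,k}\|\le\Gamma_j\frac{\gamma_k}{\gamma_j},\qquad
\sup|Q_{j,i}\psi|\le\Gamma_j\theta^{i-j}\frac{\gamma_i}{\gamma_j}.
\end{equation}
Throughout the window, $\Gamma_j\le Ce^{CL^{1/3}}=N^{o(1)}$.

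Let $w_{i_0}$ be the unit row vector at state $0$, and let $w_j=\eta_jG$ for $j>i_0$.

\begin{lemma}\label{lem:lin}
For $i_0<j\le i$ let $B_j$ be a signed kernel from $\cS$ to $\{|z|\le R\}$, with $\|B_j\|\le N^{o(1)}$ and
\begin{equation}\label{eq:B}
\sup_{|x|\le R}\|GB_j(x,\cdot)-Q_j(x,\cdot)\|\le N^{-3},\qquad\|B_j(0,\cdot)-\mu Q_j\|\le N^{-3}.
\end{equation}
Put $M_j=B_jG$, $M_i^\varphi=B_i(e^A\varphi)$ and $M_i^1=B_i(e^A)$. Suppose that $\hat M_j$, $\hat M_i^\varphi$ and $\hat M_i^1$ differ from these by at most $N^{-1/2+o(1)}$ in norm. Then the output of PF3 satisfies
\[
|\hat\pi_i(\varphi)-\pi_i(\varphi)-\cL|\le N^{-1+o(1)},\qquad|\cL|\le N^{-1/2+o(1)},
\]
where, with $r_j=(\gamma_{j-1}/\bar\gamma)B_{j+1}Q_{j+1,i}\psi$ and $\hat M_i^{\bar\varphi}=\hat M_i^\varphi-\pi'\hat M_i^1$,
\begin{equation}\label{eq:L}
\cL=\sum_{i_0<j<i}w_{j-1}(\hat M_j-M_j)r_j+\frac{\gamma_{i-1}}{\bar\gamma}w_{i-1}(\hat M_i^{\bar\varphi}-M_i^{\bar\varphi}).
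\end{equation}
\end{lemma}

\begin{proof}
We first bound the effect of the window. If $i_0=0$, then $\pi'=\pi_i(\varphi)$. Otherwise let $\chi$ be $\mu Q_{0,i_0}$ normalised, so that $\pi_i(\varphi)-\pi'=\chi Q_{i_0,i}\psi/\chi Q_{i_0,i}(e^A)$. Lemma \ref{lem:stab}(b), applied to $\mu Q_{0,i}$ and $\mu Q_{0,i_0}$, shows that the denominator is at least $\Gamma_{i_0}^{-1}\inf_DQ_{i_0,i}1$. Lemma \ref{lem:stab}(c), applied with $\mu$, bounds the numerator. Thus $|\pi_i(\varphi)-\pi'|\le\Gamma_{i_0}\theta^L\le N^{-2}$.

We use the following observation twice. Suppose that operators satisfy $\|A_{j+1}\cdots A_k\|\le\Gamma\gamma_k/\gamma_j$ for $i_0\le j\le k\le i$, and $\|E_j\|\le\delta\gamma_j/\gamma_{j-1}$. In the expansion of $(A_{j+1}+E_{j+1})\cdots(A_k+E_k)$ there are at most $L^m$ terms with $m$ factors $E$. Their total norm is at most
\begin{equation}\label{eq:expand}
\Gamma(L\Gamma\delta)^m\gamma_k/\gamma_j .
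\end{equation}

Let $\tilde Q_j(x,\cdot)$ equal $GB_j(x,\cdot)$ for $|x|\le R$, and $Q_j(x,\cdot)$ otherwise. By (\ref{eq:prod}), (\ref{eq:B}) and (\ref{eq:expand}),
\begin{equation}\label{eq:tilde}
\|\tilde Q_{j,k}-Q_{j,k}\|\le N^{-3+o(1)}\gamma_k/\gamma_j .
\end{equation}
Every $B_j$ is carried by $\{|z|\le R\}$, so $M_{j+1}\cdots M_k=B_{j+1}\tilde Q_{j+1,k}G$. The same holds for products ending in $M_i^{\bar\varphi}$ or $M_i^1$, with the final $G$ replaced by $\psi$ or $e^A$ restricted to $\{|z|\le R\}$. All these products therefore have norm at most $N^{o(1)}\gamma_k/\gamma_j$.

By (\ref{eq:K}), $\sup Q_i(F1_{|z|>R})\le Ce^{-cL}$. Together with (\ref{eq:B}) and (\ref{eq:tilde}), this gives
\begin{align*}
w_{i_0}M_{i_0+1}\cdots M_{j-1}&=\gamma_{j-1}\{w_{j-1}+O(N^{-2})\},\\
M_{j+1}\cdots M_{i-1}M_i^{\bar\varphi}&=(\bar\gamma/\gamma_{j-1})\{r_j+O(N^{-2})\}\qquad(j<i).
\end{align*}
In the same way, the complete products ending in $M_i^{\bar\varphi}$ and $M_i^1$, evaluated at state 0, equal $\bar\gamma\,O(N^{-2})$ and $\bar\gamma\{1+O(N^{-2})\}$.

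Finally apply (\ref{eq:expand}) to the matrices, with $E_j=\hat M_j-M_j$ and $\delta=N^{-1/2+o(1)}$. The denominator in PF3 is $\bar\gamma\{1+O(N^{-1/2+o(1)})\}$. In the numerator for $\bar\varphi$, the terms with one factor $E$ sum to $\bar\gamma\{\cL+O(N^{-2})\}$, and this sum is at most $\bar\gamma N^{-1/2+o(1)}$ in modulus. The terms with two or more factors sum to at most $\bar\gamma N^{-1+o(1)}$. Dividing proves the lemma, since the ratio in PF3 is then bounded and is not replaced by 0.
\end{proof}

\subsubsection*{Appendix D: Proof of Theorem \ref{thm:main}}

{\em Part (a).} A particle from state $0$ has bounded expected cost. A particle from $(m,I)$ has expected cost at most $C(1+|x_I|)^p\le CU$. Since $q$ has a finite $p$th moment, the definition of $N_s$ shows that PF0 costs $O(N)$ on average. Lemma \ref{lem:table} covers PF1. Steps PF2 and PF3 cost at most $C|\cS|^2(|\cV|+L)$ per observation.

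\medskip\noindent{\em Part (d).} Take $B_j(s,\d z)=\Lambda_1(s,\d z)f_j(z)1_{|z|\le R}$. Then $\|B_j\|\le1$, and (\ref{eq:B}) follows from Lemma \ref{lem:factor}, (\ref{eq:tail}) and (\ref{eq:lag}). Define $\check M_j$, $\check M_i^\varphi$ and $\check M_i^1$ like their hatted versions, but with the exact value $f_j(Z)$ in place of its interpolant. They are unbiased for $M_j$, $M_i^\varphi$ and $M_i^1$. By Lemma \ref{lem:table} they are within $N^{-2}L^C$ of the hatted versions.

The tables have at most $L^C$ entries. Each is an average of at least $NL^{-C}$ independent variables bounded by $L^C$. By Hoeffding's inequality, there is an event $\Omega$ of probability at least $1-N^{-10}$ on which every entry is within $N^{-1/2}L^C$ of its mean. This event does not involve the data. As $|g|\le1$, on $\Omega$ we have $\|\hat M_j-M_j\|\le N^{-1/2}L^C$ for every value of $y_j$, and similarly for the column vectors. So Lemma \ref{lem:lin} applies on $\Omega$.

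By (\ref{eq:prod}) for $j<i-1$, and by (\ref{eq:tail}) for $j=i-1$,
\begin{equation}\label{eq:r}
\|r_j\|\le\Gamma_j\theta^{i-j}.
\end{equation}
These bounds have a bounded sum over $j$. Also $\|w_j\|\le1$ and $\gamma_{i-1}/\bar\gamma\le C$. Hence $|\cL|\le N^{-1/2}L^C$ on $\Omega$, which proves (d).

\medskip\noindent{\em Part (b).} For a retained particle put $\zeta_j=f_j(Z)r_j(S')$ for $j<i$, and $\zeta_i=(\gamma_{i-1}/\bar\gamma)f_i(Z)\psi(Z)$. Here $r_j(S')=0$ if no state was returned. For a discarded particle put every $\zeta_j=0$. For a particle launched from $s$ let
\[
Y_s=\sum_{i_0<j\le i}w_{j-1}(s)\zeta_j .
\]
Replacing $\hat M$ by $\check M$ in (\ref{eq:L}) changes $\cL$ by at most $N^{-2}L^C$, and turns it into
\[
\check\cL=\sum_{s\in\cS}\frac1{N_s}\sum_{k=1}^{N_s}(Y_s^{(k)}-\E Y_s),
\]
a sum of independent centred variables. Off $\Omega$, both $|\hat\pi_i(\varphi)|$ and $|\check\cL|$ are at most $L^C$. Therefore
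\begin{equation}\label{eq:L2}
\E\{\hat\pi_i(\varphi)-\pi_i(\varphi)-\check\cL\}^2\le N^{-2+o(1)} .
\end{equation}

We next compare $w_j$ with the allocation $\omega$. Since $\log q$ is Lipschitz and $\cE(x,z)\le\cN_h(z-x)$,
\[
\cE q(x)\le(1-\beta)q(x)+\int\cN_h(z-x)|q(z)-q(x)|\,\d z\le(1-\beta+Ch^{1/2})q(x).
\]
For $j>i_0$, Lemma \ref{lem:stab}(b) gives $\eta_j\le\Gamma_jq$. Using the symmetry of $\cE$ and $Lh^{1/2}\le1$,
\begin{equation}\label{eq:w}
w_j(m,I)=\beta\int_I\cE^{m-1}\eta_j(x)\,\d x\le\Gamma_j\,\omega(m,I).
\end{equation}
Also $w_j(0)=0$ for $j>i_0$, and $w_{i_0}\le\omega$. By (\ref{eq:r}), $|\zeta_j|\le\Gamma_j\theta^{i-j}$ for $j<i$, and (\ref{eq:tail}) gives $\E\zeta_i^4\le C$. Minkowski's inequality now yields $\E Y_s^4\le C\omega(s)^4$.

Put $V_{i,N}=N\Var(\check\cL)$. Since $N_s\ge N\omega(s)$ and $\sum_s\omega(s)\le C$,
\begin{equation}\label{eq:VN}
V_{i,N}=\sum_s\omega(s)\,\frac{N\omega(s)}{N_s}\,\Var\Big\{\frac{Y_s}{\omega(s)}\Big\}\le C .
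\end{equation}
The third absolute moments of the summands of $N^{1/2}\check\cL$ add up to at most $CN^{3/2}\sum_s\omega(s)^3/N_s^2\le CN^{-1/2}$. Lindeberg's replacement argument therefore gives $|\E\Phi(N^{1/2}\check\cL)-\E\Phi(\mathcal Z)|\le CN^{-1/2}$. With (\ref{eq:L2}), this proves (b).

\medskip\noindent{\em Part (c).} A fixed time $i$ is regular for some $b$, and $i_0=0$ for large $N$. By (b), it suffices to find the limit of (\ref{eq:VN}). Fix $m$ and $x$, and let $s=(m,I(x))$. Then $N\omega(s)/N_s\to1$.

The operators $\Pi$ and $P^U_h$ are contractions on $L^1$ and tend strongly to the identity. For $P^U_h$ this holds because it lies between $P_h$ and the heat kernel. So $\Pi\cE^{m-1}\eta_j\to(1-\beta)^{m-1}\eta_j$ in $L^1$. By (\ref{eq:w}), for $j\ge1$, $w_j(s)/\omega(s)\to\eta_j(x)/q(x)$ locally in measure.

By continuity of $P_t(x,z)$ and its Gaussian bound, $\Lambda_1(s,\cdot)\to P_1(x,\cdot)$ in total variation. Given $Z=z$, a state $S'=(m',I')$ is returned with probability tending to 1, the index $m'$ is tight, and $x_{I'}\to z$ in probability. Dominated convergence, using (\ref{eq:tail}), then gives $r_j(S')\to(\gamma_{j-1}/\bar\gamma)Q_{j,i}\psi(z)$ in probability. Hence $\zeta_j-\xi_j(Z)\to0$ in probability. The fourth moments are bounded, so the covariance matrix of the $\zeta_j$ converges to that of the $\xi_j(Z)$ under $P_1(x,\cdot)$.

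Write the sum over cells in (\ref{eq:VN}) as an integral over $x$. Its integrand is at most $C\beta(1-\beta)^{m-1}q(x)$, so dominated convergence gives the integral in (\ref{eq:V}). For $s=0$ we have $Y_0=\zeta_1$, and the same argument gives the first term of (\ref{eq:V}). \qed

\subsubsection*{Appendix E: Proof of Theorem \ref{thm:lower}}

We use the averaging argument of Bakhvalov (1959). Split $[0,1]^d$ into $J=\lceil4K\rceil$ sets of equal standard Gaussian measure. On each set independently, let $H$ be $0$ or a fixed unit vector, with equal probabilities. Let $\vartheta$ be the proportion of sets on which $H=0$. Then $\pi_1(\varphi)=(c_1+c_2\vartheta)/(c_1+c_2\vartheta+c_3)$ for positive constants $c_1,c_2,c_3$. The derivative in $\vartheta$ is bounded below on $[0,1]$.

With probability at least $1/2$ the algorithm inspects at most $J/2$ of the sets. Given its internal randomness and the answers it has received, the values on the other sets remain independent and fair. On this event the conditional variance of $\vartheta$ is at least $1/(8J)$, and so that of $\pi_1(\varphi)$ is at least $c/J$. The mean square error, averaged over $H$, is therefore at least $c/K$. \qed

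\subsubsection*{Appendix F: Proof of Theorem \ref{thm:ex}}

In each case we verify (\ref{eq:K}) and the hypotheses of Lemma \ref{lem:lin}, and then use PF3. If the data call for a table which has not been built, we use the zero matrix. For large $N$ this does not happen in the window of a regular time.

\medskip\noindent{\em The sine diffusion.} Put $d_j=c_j-c_{j-1}$. Since $A$ and $\phi$ have period $2\pi$, (\ref{eq:filter}) holds with
\[
Q_j(x,z)=P_1(x,z+d_j)f(y_j-c_j\mid z).
\]
These kernels satisfy (\ref{eq:K}), because $\phi$ is bounded, $|y_j-c_j|\le\pi$ and $d_j^2\le C\lambda_j$. By (\ref{eq:lag}), $|d_j|\le L$ in the window.

For each multiple $e$ of $2\pi$ with $|e|\le L$, carry out PF0 and PF1, subtracting $e$ from $Z$ as soon as it is drawn. In PF2 use the tables for $e=d_j$ and the observation $y_j-c_j$. The kernels $B_j(s,\d z)=\Lambda_1(s,d_j+\d z)f(y_j-c_j\mid z)1_{|z|\le R}$ satisfy (\ref{eq:B}) by Lemma \ref{lem:factor}. Hoeffding's inequality gives the remaining hypothesis of Lemma \ref{lem:lin}, exactly as in Appendix D.

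\medskip\noindent{\em The Cox process.} Define $P_t$, $G$ and $\Lambda_t$ with killing rate $\phi+\nu$, enlarging $C_0$ accordingly. Lemma \ref{lem:factor}, the lower bound on $P_1$ and the first bound in (\ref{eq:tail}) remain valid, since their proofs do not use continuity. Let $k=n_j$, and let $s_0,\ldots,s_k$ be the lengths of the pieces of $(j-1,j]$. Then (\ref{eq:filter}) holds with $Q_j=P_{s_0}\nu P_{s_1}\cdots\nu P_{s_k}$. We check (\ref{eq:K}) with $f_j=1$. The lower bound follows from $Q_j\ge c_0^kP_1$.

For the upper bounds, let $\mathbb P_{x,z}$ be the measure of surviving paths from $x$ to $z$ in unit time. Its mass is $P_1(x,z)\le Ce^{-c|z|^\kappa}$. Its marginal at time $t\in(0,1)$ has density $P_t(x,u)P_{1-t}(u,z)$. By (\ref{eq:tail}) and symmetry, one factor is at most $Ce^{-c|u|^\kappa}$, while the other has integral at most 1. So for $k\ge1$,
\[
\int\nu(W_t)^{2k}\,\d\mathbb P_{x,z}\le(Ck)^{Ck}\le e^{C\lambda_j},\qquad \mathbb P_{x,z}(|W_t|>R)\le Ce^{-cL}.
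\]
By H\"older's inequality, a set $\mathcal A$ of paths contributes at most $e^{C\lambda_j}\mathbb P_{x,z}(\mathcal A)^{1/2}$ to $Q_j(x,z)$. Taking all paths completes the proof of (\ref{eq:K}). Now take the paths which are outside $\{|x|\le R\}$ at an arrival or at the end, and integrate over $z$. This shows that inserting $1_{|z|\le R}$ after each $P_{s_l}$ changes $Q_j$ by at most $e^{C\lambda_j-cL}$ in norm.

In the window, every $s_l$ is at least $\delta=L^{-3}$ for large $N$. The semigroup is $P_t=e^{-t\mathcal G}$ for a non-negative self-adjoint operator $\mathcal G$ on $L^2$. Hence
\[
P_t(x,z)=\big\langle P_{\delta/4}(x,\cdot),\,e^{-(t-\delta/2)\mathcal G}P_{\delta/4}(z,\cdot)\big\rangle
\]
extends holomorphically to $\mathrm{Re}\,t>\delta/2$, with modulus at most $C\delta^{-d/2}$. Divide $[\delta,1]$ into intervals of length $\delta/4$. On each, interpolate in $t$ at $L$ Chebyshev zeros $t_v$, with Lagrange polynomials $\ell_v(t)$. As in Appendix A, the error is at most $L^C2^{-L}$, uniformly in $x$ and $z$. Put $\bar\Lambda_t=\sum_v\ell_v(t)\Lambda_{t_v}1_{|z|\le R}$. By Lemma \ref{lem:factor}, $G\bar\Lambda_t(x,\cdot)$ is within $Ce^{-cL}$ of $P_t(x,\cdot)1_{|z|\le R}$ for $|x|\le R$. Likewise $\bar\Lambda_t(0,\cdot)$ is within $Ce^{-cL}$ of $\mu P_t1_{|z|\le R}$. Define
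\[
B_j=(\bar\Lambda_{s_0}\nu G)\cdots(\bar\Lambda_{s_{k-1}}\nu G)\,\bar\Lambda_{s_k}.
\]
Each factor has norm at most $L^C$, and $k\le CL^{1/3}$ by (\ref{eq:lag}). So all partial products have norm at most $L^{C(k+1)}=N^{o(1)}$. Replacing the factors one at a time gives (\ref{eq:B}).

For each node $t_v$ and each state, launch $N$ particles as in PF0, with $\Lambda_{t_v}$ in place of $\Lambda_1$. Writing $\Lambda'=\Lambda_{t_v}1_{|z|\le R}$, tabulate the empirical versions of $\Lambda'\nu G$, $\Lambda'G$, $\Lambda'(e^A\varphi)$ and $\Lambda'(e^A)$. The expected cost is at most $NL^C$. By Hoeffding's inequality, with probability at least $1-N^{-10}$ all these tables are accurate to $N^{-1/2}L^C$. Substitute them into $B_jG$, $B_i(e^A\varphi)$ and $B_i(e^A)$, at cost $(k+1)L^C$. Replacing the factors one at a time again, the results are accurate to $N^{-1/2+o(1)}$. Lemma \ref{lem:lin} completes the proof. \qed

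\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Athreya, K. B. and Ney, P. (1978) A new approach to the limit theory of recurrent Markov chains. {\em Trans. Amer. Math. Soc.}, {\bf 245}, 493--501.
\item Bakhvalov, N. S. (1959) On the approximate calculation of multiple integrals. {\em Vestnik Moskov. Univ.}, no.~4, 3--18.
\item Beskos, A., Papaspiliopoulos, O. and Roberts, G. O. (2008) A factorisation of diffusion measure and finite sample path constructions. {\em Methodol. Comput. Appl. Probab.}, {\bf 10}, 85--104.
\item Blanchet, J., Jin, J. and Liu, H. (2026) Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
\item Del Moral, P. and Gerber, M. (2026) A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587.
\item Douc, R., Fort, G., Moulines, E. and Priouret, P. (2009) Forgetting the initial distribution for hidden Markov models. {\em Stochastic Process. Appl.}, {\bf 119}, 1235--1256.
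\item Douc, R., Moulines, E. and Olsson, J. (2014) Long-term stability of sequential Monte Carlo methods under verifiable conditions. {\em Ann. Appl. Probab.}, {\bf 24}, 1767--1802.
\item Fearnhead, P., Papaspiliopoulos, O. and Roberts, G. O. (2008) Particle filters for partially observed diffusions. {\em J. R. Statist. Soc.} B, {\bf 70}, 755--777. arXiv:0710.4245.
\item Gerber, M. and Chopin, N. (2015) Sequential quasi Monte Carlo. {\em J. R. Statist. Soc.} B, {\bf 77}, 509--579.
\item Greengard, L. and Strain, J. (1991) The fast Gauss transform. {\em SIAM J. Sci. Statist. Comput.}, {\bf 12}, 79--94.
\item Jasra, A., Kamatani, K., Law, K. J. H. and Zhou, Y. (2017) Multilevel particle filters. {\em SIAM J. Numer. Anal.}, {\bf 55}, 3068--3096.
\item Jasra, A., Law, K. J. H. and Yu, F. (2022) Unbiased filtering of a class of partially observed diffusions. {\em Adv. Appl. Probab.}, {\bf 54}. arXiv:2002.03747.
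\item Kendall, W. S. and Montana, G. (2002) Small sets and Markov transition densities. {\em Stochastic Process. Appl.}, {\bf 99}, 177--194.
\item Kleptsyna, M. L. and Veretennikov, A. Yu. (2008) On discrete time ergodic filters with wrong initial data. {\em Probab. Theory Related Fields}, {\bf 141}, 411--444.
\item Kwas, M. (2004) Complexity of multivariate Feynman--Kac path integration in randomized and quantum settings. arXiv:quant-ph/0410134.
\item Li, Y., Wang, W., Deng, K. and Liu, J. S. (2022) Stratification and optimal resampling for sequential Monte Carlo. {\em Biometrika}, {\bf 109}. arXiv:2004.01975.
\item L\"offler, M. and Picard, A. (2021) Spectral thresholding for the estimation of Markov chain transition operators. {\em Electron. J. Statist.}, {\bf 15}.
\item Lototsky, S. V. and Rozovskii, B. L. (1998) Recursive nonlinear filter for a continuous-discrete time model: separation of parameters and observations. {\em IEEE Trans. Automat. Control}, {\bf 43}, 1154--1158.
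\item Mykland, P., Tierney, L. and Yu, B. (1995) Regeneration in Markov chain samplers. {\em J. Amer. Statist. Assoc.}, {\bf 90}, 233--241.
\item Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. {\em Z. Wahrsch. Verw. Gebiete}, {\bf 43}, 309--318.
\item Pag\`es, G. and Pham, H. (2005) Optimal quantization methods for nonlinear filtering with discrete-time observations. {\em Bernoulli}, {\bf 11}, 893--932.
\end{list}}

\end{document}
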